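# Differential Privacy for Untrusted Streaming Analyses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A privacy wrapper makes the output of an untrusted script differentially private. On large data alphabets and at standard privacy parameters, every accurate black-box wrapper must run the script superpolynomially many times. We show that this cost is governed by the script's memory, once the script reads its records one at a time and the wrapper can save and compare its states. Our wrapper, SHASTA, replaces the search for a stable subset, which remains NP-hard in this setting, with a sequential game that dynamic programming can solve.

SHASTA imposes differential privacy for every script. For $N$ records and $s$ bits of memory, its runtime is polynomial in $N$ and $2^s$, with a degree independent of the privacy parameters and the alphabet. When the script has low sensitivity to deletions from the actual dataset, SHASTA returns its output plus Laplace noise of four times the scale used for trusted code, in any dimension. The dependence on $s$ is optimal up to a constant factor in the exponent.

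## KEYWORDS

Differential Privacy, Untrusted Code, Privacy Wrappers, Streaming Algorithms

## 1 INTRODUCTION

Suppose a hospital receives an analysis script from a researcher it has no reason to trust. It would like to return an accurate answer if the script is well behaved on its data, and to protect its patients whatever the script does. Kohli and Laskowski [13] call a system that does this a *privacy wrapper*. Their wrapper, TAHOE, trims influential individuals until the script is stable on what remains, and then adds noise.

The obstacle is runtime. With $N$ records and $\delta\le 1/N$, TAHOE examines superpolynomially many subsets. It escapes this cost when records come from a very small alphabet, because many subsets then share a histogram. Real records rarely come from such an alphabet. However, many scripts retain very little of the data, such as a few counts and sums. This leads to our central question:

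> Can an untrusted script that uses little memory be wrapped in polynomial time, on any alphabet, with the accuracy available to trusted code?

We answer yes for scripts written as *folds*. A fold has one routine that updates a state with the next record, and another that turns the last state into an output. This is the usual form of a user-defined aggregate in a database. Both routines are untrusted, and the wrapper never reads their code.

### 1.1 Considerations for Efficient Wrappers

Small memory is of no help if the states are hidden. The scripts in the black-box lower bound of Linder, Raskhodnikova, Smith, and Steinke [14] can be implemented with a few counters (see Section 6.1).

With access to states, the data holder might try to verify a global sensitivity bound, or to run the inverse sensitivity mechanism [2]. Both require considering every record that could be inserted, and there may be infinitely many. Both also fail for a script as simple as the mean of unbounded data, which one inserted outlier can move arbitrarily far. TAHOE avoids these problems by looking only at deletions.

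The holder might instead use the states to speed up TAHOE's search. Algorithm 1 shows why this is unlikely to work.

> **Algorithm 1: Hiding vertex cover in a small fold**
>
> **Built in:** A graph whose edges are numbered by $\mathbb Z_m$.
> **Input:** Selector records from $\mathbb Z_m$, followed by vertex records.
>
> 1. (*Select*) Add the selectors modulo $m$ to obtain an edge $e$.
> 2. (*Check*) Return $\perp$ if both endpoints of $e$ appear, and $0$ otherwise.

This script has $3m$ states. On a suitable dataset, deleting one selector can point it at any edge, so the records trimmed from a stable subset must cover every edge. Finding a large stable subset is therefore NP-hard (Proposition 1).

### 1.2 Motivating a Sequential Privacy Wrapper

Our wrapper, SHASTA (**S**equential **H**older–**A**dversary **S**tability **T**est and **A**nswer), has three properties:

1. **Privacy:** It is differentially private for every fold.
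2. **Accuracy:** If the researcher's sensitivity claim holds for deletions from the actual data, the answer is the script's output plus predetermined Laplace noise.
3. **Efficiency:** Its runtime is polynomial in the size of the data and the number of states reached.

Two ideas make this possible.

**1.2.1 Trim one record at a time.** In TAHOE, the holder first chooses everyone to trim, and the result must then withstand all further deletions. We interleave these choices.

**Definition 1.** (*Informal Version of Definition 5*) Records are presented in order. The holder may *veto* the current record, subject to a budget. If she does not, an adversary chooses whether to keep it. The script is run on the kept records.

In Algorithm 1, the holder can now wait to see which edge is selected and veto one endpoint. In general, the past matters only through the script's state and two counters, so the game can be solved backward. The holder may be able to win even though no large stable subset exists. Nevertheless, changing one individual is still worth at most one veto.

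**1.2.2 Charge for every veto.** We score each candidate answer by how close to it the holder can force the script's output, plus a price for her vetoes. The price makes vetoes unprofitable for a well-behaved script, so the score is exactly the distance to the true output. For other scripts, a private test ensures that the holder never needs her whole budget. A spare veto is then available for a changed record, which bounds the sensitivity of every score.

### 1.3 Summary of Results

Let $c$ be the sensitivity claimed by the researcher, and let $M=\Theta(\epsilon^{-1}\ln(1/\delta))$ be the number of deletions considered.

Theorem 1 shows that SHASTA imposes $(\epsilon,\delta)$-differential privacy. Theorem 2 bounds its runtime, which is polynomial for all folds with $O(\log N)$ bits of memory. Theorem 4 shows that a correct claim yields Laplace noise of scale $8c/\epsilon$, apart from a small chosen probability of non-response. The table compares these guarantees with earlier ones.

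| Wrapper | Access | Output | Noise scale | Calls to the script |
|---|---|---|---|---|
| TAHOE [13, 14] | black box | $\mathbb R^k$ | $\Theta(cM/\epsilon)$ | $N^{O(M)}$ |
| Subset-Extension [14] | black box | $\mathbb R$ | $O(c/\epsilon)$ | $N^{O(M)}$ |
| SHASTA | $s$-bit fold | $\mathbb R^k$ | $8c/\epsilon$ | $O(NM2^s)$ |

Theorem 3 gives a matching lower bound. For $\delta=1/N$, $N^{-1/4}\le\epsilon\le1$, and $s\ge16\log_2N$, the optimal number of calls is

$$2^{\Theta\left(\min\{s,\ \epsilon^{-1}\ln^2N\}\right)}.$$

This holds even if an error of $N^{0.99}$ is tolerated for scripts of sensitivity one.

Theorem 5 gives two wrappers with pure differential privacy for real-valued folds. They attain the accuracy guarantees of Sens-o-Matic [14] and, for low-sensitivity scripts, of Cummings and Durfee [7]. Their cost is also polynomial in the number of states.

## 2 RELATED WORKS

Noise calibrated to global sensitivity [9] requires a bound that can be trusted, and verifying privacy is intractable even for loop-free programs [11]. Work on untrusted scripts has followed three main strategies.

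Subsample and aggregate [18, 19] runs the script on small pieces of the data. It is fast, but its accuracy is that of a small sample. Steinke and Steinke [21] trade sample size against the number of executions, and observe that their aggregation step contains vertex cover. Brown, Linder, Majid, and Singhal [4] obtain polynomial-time estimators under a promise that the script is monotone. Our wrapper needs no promise for privacy and approximates the script's value on the full dataset.

Lipschitz extension and trimming methods replace the script by a less sensitive function [7, 12, 13, 14]. Cummings and Durfee [7] take exponential time in general, and give efficient versions for statistics such as the mean and median. Linder et al. [14] obtain optimal noise for real-valued black boxes and prove a superpolynomial query lower bound. Afzali, Ashtiani, and Smith [1] study high-dimensional black boxes. SHASTA belongs to this family, and avoids the lower bound by using the script's states.

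Restricted languages such as PINQ [16] confine the researcher to trusted aggregations. Airavat [20] accepts an untrusted mapper but supplies its own reducers. In our setting the reducer is untrusted too.

We borrow several ingredients. Our test is a sequential form of TAHOE's, which is related to Propose-Test-Release [8]. Interleaved sequences of values and their penalized minimum appear in Chen and Zhou [5]. Adjusting a payoff by subset size follows [14], and Theorem 5(a) uses the shifted inverse mechanism [10]. Extending a density pointwise and renormalizing is due to Borgs et al. [3], and our sampler stops at random as in Liu and Talwar [15]. Replacing alternating quantifiers by a game is a familiar device in program verification [6]. To our knowledge, it has not been used to enforce privacy for untrusted code.

## 3 PRELIMINARIES

A *dataset* is a multiset of $N$ records from an alphabet $\mathbb D$, which may be infinite. The size $N$ is public. Two datasets are *neighbors* if they differ by replacing one record. We fix a total order on $\mathbb D$ and identify each multiset with its sorted sequence. The researcher may choose this order by supplying a sort key, with ties broken by the records themselves. For any sequence $S$, write

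$$j(S)=N-|S|.$$

**Definition 2.** (Fold) A *fold* consists of a state set $\Sigma$, an initial state, and functions

$$\mathsf{update}:\Sigma\times\mathbb D\to\Sigma,\qquad \mathsf{final}:\Sigma\to\mathbb R^k\cup\{\perp\}.$$

Its output $R(S)$ is obtained by updating the initial state with each record of $S$ in turn and applying $\mathsf{final}$. It is an *$s$-bit fold* if $\Sigma=\{0,1\}^s$.

A wrapper may call the two functions, store states, and compare them. Calls are isolated, so that nothing but the state passes between them. A call that times out, or exceeds a declared state length, is given a fixed default result. Any random seed is fixed in advance, independently of the data. The researcher sees only the wrapper's output.

**Definition 3.** (Imposing Differential Privacy [9, 13]) Write $P\sim_{\epsilon,\delta}P'$ if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every measurable $E$. A wrapper *imposes $(\epsilon,\delta)$-differential privacy* if its output distributions on neighbors satisfy this relation for every fold and all researcher-supplied parameters.

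By induction, datasets that differ in $t$ records then satisfy the group privacy bound $P(E)\le e^{\epsilon t}(P'(E)+t\delta)$.

Accuracy will depend on the following condition.

**Definition 4.** (Calmness) A script $R$ is *$(c,M)$-calm* at a multiset $D^*$ if every $S\subseteq D^*$ with $j(S)\le M$ has $R(S)\in\mathbb R^k$ and

$$\|R(S)-R(D^*)\|_1\le c\,(|D^*|-|S|).$$

Calmness follows if each single deletion within this range changes the output by at most $c$, which is the condition used in [14].

Let $\mathrm{Lap}^k(r,\lambda)$ be the distribution with density $(2\lambda)^{-k}\exp(-\|r-y\|_1/\lambda)$. If a trusted script changes by at most $c$ under every deletion, it changes by at most $2c$ between neighbors. The Laplace mechanism then uses scale $2c/\epsilon$ [9].

## 4 ALGORITHM DESCRIPTION: SHASTA

### 4.1 The Veto Game

TAHOE calls a subset *stable* if the script responds on all its subsets above a minimum size, with outputs that are close together. The following result, proved in the Appendix, explains why we need a different notion.

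**Proposition 1.** *Given the tables of a fold, a dataset, and an integer $t$, it is NP-hard to decide whether there is a stable subset of size $N-t$, with minimum size $N-2t-1$.*

**Definition 5.** (Veto Game) Let $D$ be a sequence, $b\ge0$ an integer, and $m\in\{1,2\}$. Let $F$ map $m$-tuples of sequences to $\mathbb R\cup\{\pm\infty\}$. Two players build $m$ initially empty sequences, called *tracks*, as the records of $D$ are presented in order.

- The holder may veto the current record, at most $b$ times in total. A vetoed record joins no track.
- If she does not veto it, the adversary decides for each track whether to append the record or drop it.

Both players see $D$ and all earlier moves. The payoff is $F$ applied to the final tracks. We write $\mathrm{val}_b(D,F)$ for the minimum, over holder strategies, of the largest payoff the adversary can obtain.

Both players are imaginary, and the wrapper only computes the value. This value is nonincreasing in $b$.

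**Lemma 1.** *For neighbors $D,D'$, every payoff $F$, and every $b$,*

$$\mathrm{val}_{b+1}(D',F)\le \mathrm{val}_b(D,F).$$

*Proof.* The sorted sequences have a common subsequence $D_0$ of length $N-1$. Take an optimal strategy for $D$. The holder can follow it on $D_0$ by imagining that the missing record is presented and, unless vetoed, is dropped from every track. The final tracks are those of a legal play on $D$, so $\mathrm{val}_b(D_0,F)\le\mathrm{val}_b(D,F)$.

On $D'$, she vetoes the one record outside $D_0$ and otherwise plays as on $D_0$. Hence $\mathrm{val}_{b+1}(D',F)\le\mathrm{val}_b(D_0,F)$. □

### 4.2 A Test and a Score

Fix $\epsilon,c>0$ and $\delta,\beta\in(0,1)$, and set

$$K=\lceil 4\epsilon^{-1}\ln(1/\delta)\rceil,\qquad B=2K+1,\qquad M=6B,\qquad \lambda=8c/\epsilon.$$

We assume $M<N$.

**Definition 6.** (Veto Number) A pair $(S,S')$ is a *violation* if $j(S),j(S')\le M$ and either one of $R(S),R(S')$ is $\perp$, or

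$$\|R(S)-R(S')\|_1>c\,\big(j(S)+j(S')\big).$$

Let $V$ be the indicator of a violation. The *veto number* $\rho(D)$ is the least $b$ with $\mathrm{val}_b(D,V)=0$ in the two-track game.

Vetoing any $M+1$ records prevents a violation, so $\rho(D)$ is finite. By Lemma 1, it differs by at most one between neighbors. SHASTA compares it with a secret threshold drawn from

$$G(n)\propto\exp(-\epsilon|n-K|/4),\qquad n\in\{0,\dots,2K\}.$$

**Definition 7.** (Score) For $y\in\mathbb R^k$, define the one-track payoff

$$F_y(S)=\begin{cases}-\infty & \text{if } j(S)>M,\\ +\infty&\text{if } j(S)\le M\text{ and }R(S)=\perp,\\ \|R(S)-y\|_1-c\,j(S)&\text{otherwise.}\end{cases}$$

The *score* of $y$ is

$$\Phi_D(y)=\min_{0\le b\le5B}\big(\mathrm{val}_b(D,F_y)+3cb\big).$$

The payoffs $V$ and $F_y$ do not depend on the dataset. Define

$$g_D(y)=(2\lambda)^{-k}e^{-\Phi_D(y)/\lambda},\qquad Z_D=\int g_D(y)\,dy.$$

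Let $\mu_D$ have density $g_D/(Z_D+\beta)$ on $\mathbb R^k$ and mass $\beta/(Z_D+\beta)$ at $\perp$.

### 4.3 The General Algorithm

Let $\mathcal O$ be the set of real vectors $R(S)$ with $S\subseteq D$ and $j(S)\le M$. Section 6 explains how to compute $\mathcal O$ and the game values.

> **Algorithm 2: SHASTA**
>
> **Input:**
> (From the data holder) Dataset $D$ and parameters $\epsilon,\delta,\beta$.
> (From the researcher) A fold $R$ and a claimed sensitivity $c$.
>
> 1. (*Explore*) Find the states reachable with at most $M$ deletions, and the set $\mathcal O$.
> 2. (*Choose a budget*) Sample $n\sim G$.
> 3. (*Test*) If $\rho(D)>n$, return $\perp$.
> 4. (*Answer*) Repeat until a value is returned:
>    - (a) With probability $\beta/(|\mathcal O|+\beta)$, return $\perp$.
>    - (b) Otherwise, choose $r\in\mathcal O$ uniformly and sample $y\sim\mathrm{Lap}^k(r,\lambda)$. Return $y$ with probability $e^{-\Phi_D(y)/\lambda}\big/\sum_{r'\in\mathcal O}e^{-\|r'-y\|_1/\lambda}$.

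**Table 1: Description of Parameters**

| Parameter | Effect |
|---|---|
| $\epsilon,\delta$ | Set the privacy level and the deletion depth $M$. |
| $c$ | Sets the noise scale. A false claim can harm accuracy but not privacy. |
| $\beta$ | Bounds non-response for calm scripts. Smaller values can lengthen Step 4. |

**Lemma 2.** *If $\rho(D)\le B$, then Step 4 is well defined and returns a sample from $\mu_D$. The expected number of rounds is at most $1+|\mathcal O|/\beta$.*

*Proof.* Play a strategy that avoids violations with $\rho(D)$ vetoes against an adversary who keeps everything. Both tracks miss at most $B$ records, so the script responds on them. Hence $\mathcal O$ is nonempty.

In the one-track game with $b\le5B$ vetoes, the same adversary ensures $j(S)\le b$. The payoff is then at least $\min_{r\in\mathcal O}\|r-y\|_1-cb$. Therefore

$$\Phi_D(y)\ge\min_{r\in\mathcal O}\|r-y\|_1.$$

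It follows that the acceptance probability is at most one and that $Z_D$ is finite.

A single round returns $\perp$ with probability $\beta/(|\mathcal O|+\beta)$, and returns a vector with density $g_D/(|\mathcal O|+\beta)$. Both claims follow. □

## 5 PRIVACY ANALYSIS OF SHASTA

**Theorem 1.** *SHASTA imposes $(\epsilon,\delta)$-differential privacy.*

We first outline the argument. Lemma 1 would bound the sensitivity of the score at once if the holder always had one more veto. The difficulty is that the minimum in Definition 7 might be attained only at $b=5B$. Lemma 3 limits what the holder can gain from vetoes beyond the veto number, for all $y$ simultaneously. Lemma 4 deduces that the last veto is never needed on datasets that can pass the test, or on their neighbors. We then combine this with the privacy of the test.

**Lemma 3.** *Let $a=\rho(D)$ and suppose $a+b\le M$. For every $y$, we have $\mathrm{val}_a(D,F_y)<\infty$ and*

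$$\mathrm{val}_a(D,F_y)\le\mathrm{val}_b(D,F_y)+2c(a+b).$$

*Proof.* Let $\sigma$ be a two-track strategy that avoids violations with $a$ vetoes. Let $\tau$ be an optimal one-track strategy for $F_y$ with $b$ vetoes. We construct a one-track strategy with $a$ vetoes.

Alongside the real track $S$, the holder maintains a shadow track $S'$. At each record, she consults $\sigma$ on the play $(S,S')$ and consults $\tau$ on the play $S'$. She vetoes the record in the real game exactly when $\sigma$ does. She appends it to $S'$ exactly when neither strategy vetoes it.

The pair $(S,S')$ is a legal play against $\sigma$, in which $\tau$'s additional vetoes are drops by the adversary on the second track. Thus it is not a violation. Likewise, $S'$ is a legal play against $\tau$, in which $\sigma$'s additional vetoes are drops by the adversary. Thus $F_y(S')\le\mathrm{val}_b(D,F_y)$. By construction, $j(S')\le a+b\le M$.

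If $j(S)>M$, the real payoff is $-\infty$. Otherwise, the absence of a violation means that both outputs are real, and

$$\begin{aligned}F_y(S)&\le\|R(S')-y\|_1+c\big(j(S)+j(S')\big)-c\,j(S)\\&=F_y(S')+2c\,j(S')\\&\le\mathrm{val}_b(D,F_y)+2c(a+b).\end{aligned}$$

There are finitely many plays and none has payoff $+\infty$, which also gives the first claim. □

**Lemma 4.** *If $D,D'$ are neighbors with $\rho(D),\rho(D')\le B$, then their scores are finite and $|\Phi_D(y)-\Phi_{D'}(y)|\le3c$ for every $y$.*

*Proof.* The scores are nonnegative by the proof of Lemma 2, and finite by Lemma 3. Apply Lemma 3 with $a=\rho(D)\le B$ and $b=5B$:

$$\mathrm{val}_a(D,F_y)+3ca\le\mathrm{val}_{5B}(D,F_y)+10cB+5ca\le\mathrm{val}_{5B}(D,F_y)+3c\cdot5B.$$

So the minimum defining $\Phi_D(y)$ is attained at some $b^*<5B$. The budget $b^*+1$ is allowed in $\Phi_{D'}(y)$, and Lemma 1 gives

$$\Phi_{D'}(y)\le\mathrm{val}_{b^*+1}(D',F_y)+3c(b^*+1)\le\Phi_D(y)+3c.$$

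The reverse inequality is symmetric. □

*Proof of Theorem 1.* Let $D,D'$ be neighbors, with output distributions $P_D,P_{D'}$. If both veto numbers exceed $2K$, both outputs are always $\perp$. Otherwise both veto numbers are at most $2K+1=B$.

By Lemma 4, the densities $g_D$ and $g_{D'}$ agree within a factor $e^{3c/\lambda}=e^{3\epsilon/8}$. So do the normalizers $Z_D+\beta$ and $Z_{D'}+\beta$. Hence

$$\mu_D\sim_{3\epsilon/4,\,0}\mu_{D'}.$$

Consecutive probabilities in $G$ agree within a factor $e^{\epsilon/4}$, and each endpoint has probability at most $e^{-\epsilon K/4}\le\delta$. Since $|\rho(D)-\rho(D')|\le1$, the laws of $n-\rho(D)$ and $n-\rho(D')$ are $(\epsilon/4,\delta)$-indistinguishable.

Fix an event $E$. Set $\varphi_D(u)=\mu_D(E)$ for $u\ge0$, and $\varphi_D(u)=\mathbf 1[\perp\in E]$ for $u<0$. This function takes values in $[0,1]$ and satisfies $\varphi_D\le e^{3\epsilon/4}\varphi_{D'}$. Therefore

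$$\begin{aligned}P_D(E)=\mathbb E\,\varphi_D(n-\rho(D))&\le e^{\epsilon/4}\,\mathbb E\,\varphi_D(n-\rho(D'))+\delta\\&\le e^{\epsilon}P_{D'}(E)+\delta.\qquad\square\end{aligned}$$

## 6 RUNTIME ANALYSIS OF SHASTA

We count calls to the script separately from other operations. Real arithmetic, exponentials, scalar random draws, and dictionary lookups each count as one operation.

After $i$ records have been presented, the *configuration* of a track is the pair consisting of the script's state and the number of records omitted. All tracks that have omitted more than $M$ records share one *dead* configuration. The *width* $W$ is the largest number of live configurations reachable at any one position. For an $s$-bit fold,

$$W\le\min\{(M+1)2^s,\ (N+1)^M\}.\tag{1}$$

**Proposition 2.** *The reachable configurations, their transitions, and $\mathcal O$ can be found with at most $(N+1)W$ calls. Suppose an $m$-track payoff depends only on the final configurations. Given its table, the values $\mathrm{val}_0,\dots,\mathrm{val}_M$ can be computed in $O(NMW^m)$ operations.*

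*Proof.* At each position, call $\mathsf{update}$ once for every live configuration, and merge equal successors. Omitting a record needs no call. At the end, call $\mathsf{final}$ once for every live configuration.

Let $U_i(\omega,b)$ be the value of the remaining game after $i$ records, with configurations $\omega$ and $b$ vetoes left. The table $U_N$ is the payoff. Backward induction gives

$$U_i(\omega,b)=\min\Big\{U_{i+1}(\omega^-,b-1),\ \max_{\omega'}U_{i+1}(\omega',b)\Big\}.$$

Here $\omega^-$ results from omitting the record on every track, and $\omega'$ ranges over the adversary's $2^m$ choices. The first term is absent when $b=0$. There are $O(NMW^m)$ entries, and each takes constant time. □

**Theorem 2.** *For every fold and dataset, SHASTA makes at most $(N+1)W$ calls and performs $O\big(W^2(NM+k)/\beta\big)$ other operations in expectation.*

*Proof.* Both $V$ and $F_y$ depend only on the final configurations. Tabulating $V$ and solving its game takes $O(W^2(NM+k))$ operations. A round of Step 4 tabulates and solves one one-track game, in $O(W(NM+k))$ operations and with no new calls. Since $|\mathcal O|\le W$, Lemma 2 bounds the expected number of rounds by $2W/\beta$. □

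The holder can enforce the bound $s$, so the resulting polynomial bound for $s=O(\log N)$ also covers malicious scripts.

The theorem includes the finite-alphabet case of [13]. Any black-box script on an alphabet of size $f$ is a fold whose state is the histogram. A reachable histogram is determined by the numbers of omitted copies of each symbol, so $W\le\binom{M+f}{f}$. The script itself is run only by $\mathsf{final}$, at most $W$ times. For fixed $f$, this is $O(M^f)$ executions, as in TAHOE's bound, with noise smaller by a factor of order $M$.

### 6.1 A Matching Lower Bound

Exponential dependence on memory is necessary, even for much weaker accuracy.

**Theorem 3.** *Fix $0<\gamma\le1/2$. Let $N$ be sufficiently large, $N^{-1/4}\le\epsilon\le1$, and $\delta\le1/N$. Suppose a wrapper for $s$-bit folds on an alphabet of size $2N$:*

1. *imposes $(\epsilon,\delta)$-differential privacy;*
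2. *makes at most $Q$ calls, on any states and records it chooses;*
3. *has error at most $N^{1-\gamma}$ with probability at least $2/3$, whenever the script is real-valued and no deletion from any multiset changes it by more than one.*

*Then, with $t=\lfloor\gamma\ln N/(4\epsilon)\rfloor$,*

$$Q+1\ge N^{-2}\min\{2^{s/4},\ N^{\gamma t/5}\}.$$

The proof is in the Appendix. It takes a version of the hard scripts of [14], which need only $(2N+1)^3$ states, and uses the spare memory to disguise those states.

**Corollary 1.** *In the setting of Theorem 3, let $\delta=1/N$ and $s\ge16\log_2N$. The least possible number of calls is $2^{\Theta(\min\{s,\,\epsilon^{-1}\ln^2N\})}$, with constants depending on $\gamma$.*

*Proof.* For the lower bound, note that $N^{-2}2^{s/4}\ge2^{s/8}$ and $t=\Theta(\epsilon^{-1}\ln N)$. For the upper bound, run SHASTA with $c=1$ and $\beta=1/10$. Theorem 4 below gives the required accuracy, and Theorem 2 with (1) bounds the calls. □

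## 7 ACCURACY ANALYSIS OF SHASTA

**Theorem 4.**

*(a) If $R$ is $(c,M)$-calm at $D$, then SHASTA returns $\perp$ with probability at most $\beta$. Conditional on answering, its output has exactly the distribution $\mathrm{Lap}^k(R(D),8c/\epsilon)$.*

*(b) More generally, suppose $R$ is $(c,M)$-calm at some $D^*\subseteq D$ with $t=j(D^*)\le K$. Then SHASTA returns $\perp$ with probability at most $(\beta+t\delta)e^{\epsilon t/4}$. Conditional on answering, its output is $(3\epsilon t/8,0)$-indistinguishable from $\mathrm{Lap}^k(R(D^*),8c/\epsilon)$.*

Part (b) says that SHASTA tolerates a few individuals of arbitrarily large influence, without having to identify them.

*Proof.* Part (a) is the case $t=0$ of part (b). Write $d(y)=\|R(D^*)-y\|_1$.

Suppose the holder vetoes the $t$ records outside $D^*$. Every track $S$ with $j(S)\le M$ then has a real output within $c(j(S)-t)$ of $R(D^*)$. No violation can occur, so $\rho(D)\le t$. Also $F_y(S)\le d(y)-ct$, and hence

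$$\Phi_D(y)\le d(y)+2ct.$$

For a lower bound, let the holder have $b\le5B$ vetoes. The adversary drops the records outside $D^*$ and keeps every other record that is not vetoed. Then $S\subseteq D^*$ and $j(S)\le t+b\le M$, so

$$F_y(S)\ge d(y)-c\big(j(S)-t\big)-c\,j(S)\ge d(y)-ct-2cb.$$

Adding $3cb$ and minimizing gives $\Phi_D(y)\ge d(y)-ct$.

The ratio of $g_D$ to the density of $\mathrm{Lap}^k(R(D^*),\lambda)$ therefore lies in $[e^{-\epsilon t/4},e^{\epsilon t/8}]$. The integral $Z_D$ lies in the same interval. This proves the claim about the conditional density $g_D/Z_D$.

Step 4 returns $\perp$ with probability at most $\beta/Z_D\le\beta e^{\epsilon t/4}$. Step 3 does so only if $n<t$. Since $G(n)\le\delta e^{\epsilon n/4}$ for $n\le K$, this has probability at most $t\delta e^{\epsilon t/4}$. □

### 7.1 Pure Differential Privacy

For real-valued scripts, the same game gives two further wrappers. The first needs no sensitivity claim. The second matches the Laplace mechanism exactly. In both, outputs outside the stated range are replaced by a fixed value, and $W$ is the width at the stated depth $M$.

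**Theorem 5.** *Each of the following guarantees is achieved by a wrapper that imposes $(\epsilon,0)$-differential privacy and makes at most $(N+1)W$ calls.*

*(a) Let the range be a finite set $\mathcal Y\subset\mathbb R$, and let $M=2\lceil2\epsilon^{-1}\ln(|\mathcal Y|/\beta)\rceil$. With probability at least $1-\beta$, the output lies between the smallest and largest values of $R(S)$ over $S\subseteq D$ with $j(S)\le M$. The wrapper uses $O(M(NW+|\mathcal Y|))$ operations.*

*(b) Let the range be $\mathbb R$, and let $M=N$. If $R$ is $(c,N)$-calm at $D$, the output has exactly the distribution $\mathrm{Lap}^1(R(D),2c/\epsilon)$. The wrapper uses $O(N^2W)$ operations.*

The proof is in the Appendix.

### 7.2 Sample Entropy and Other Scripts

Kohli and Laskowski evaluate sample entropy on an alphabet of three symbols. Consider instead any alphabet of size polynomial in $N$. If a sequence of length $n$ has symbol counts $v_i$, its entropy is

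$$\log_2n-\frac1n\sum_iv_i\log_2v_i.$$

On sorted data, a fold can store the current symbol, its count, the total count, and the sum of $\lfloor Nv_i\log_2v_i\rfloor$ over completed symbols. This takes $O(\log N)$ bits and determines the entropy to within $1/N$.

For $n\ge N/2$, one deletion changes the displayed expression by $O(\log N/N)$. When $M\le N/2$, the fold is therefore calm with $c=O(\log N/N)$. SHASTA adds noise of scale $O(\log N/(\epsilon N))$ in polynomial time, without knowing that the script computes entropy.

Any function of a fixed number of sums of $O(\log N)$-bit features also has logarithmic memory. Examples include ratios, $t$-statistics, correlations, and regressions with a fixed number of covariates. Sorting adds order statistics, trimmed sums, rank-sum statistics, and counts of distinct values at the same precision.

Scripts that make $r$ passes can be handled by making $r$ copies of each record, tagged and sorted by pass. By group privacy, running SHASTA with parameters $(\epsilon/r,\ \delta e^{-\epsilon}/r)$ imposes $(\epsilon,\delta)$-differential privacy. The noise scale is $8rc/\epsilon$. Here calmness must hold when different records are omitted in different passes.

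## 8 DISCUSSION

For folds, memory determines the cost of enforcing differential privacy. Logarithmic memory allows polynomial time and Laplace-scale noise on any alphabet. As memory grows, the cost rises exponentially until it meets the black-box bound. The step that makes this possible is to let trimming depend on earlier moves, which removes the NP-hard search while preserving the effect of a one-record change.

The result has limits. The wrapper must be able to save and restore states, and the degree of the polynomial grows with $s/\log N$. Scripts with many high-precision accumulators therefore remain expensive. We have not measured practical performance. We also leave open whether two-pass scripts with logarithmic memory can be wrapped in polynomial time when they are calm only under deletions applied to both passes.

## APPENDIX

### Proof of Proposition 1

Take a vertex cover instance with $m\ge1$ edges and at least $t$ vertices. The dataset has $t+1$ copies of every selector in $\mathbb Z_m$, followed by one record for each vertex. The script is Algorithm 1, whose state is the running sum and the number of endpoints seen, capped at two. Its only outputs are $0$ and $\perp$. A subset is therefore stable exactly when none of its subsets of size at least $N-2t-1$ gives $\perp$.

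If there is a vertex cover of size $t$, deleting it leaves a stable subset.

Conversely, let $S$ have size $N-t$ and contain both endpoints of an edge $e$. Every selector value still occurs in $S$, so deleting one suitable selector makes the sum equal to $e$. The resulting subset has size $N-t-1$ and gives $\perp$. Thus the vertices missing from a stable subset of size $N-t$ form a cover of size at most $t$. □

### Proof of Theorem 3

We first show that spare memory can make the states uninformative.

**Lemma 5.** *Suppose a real-valued fold with state set $\Sigma$ computes $R$, and*

$$\xi:=2(Q+1)^2|\Sigma|\,2^{-s/2}<1.$$

*There is a random $s$-bit fold that computes $R$ and has the following property. Any wrapper making at most $Q$ calls to it can be simulated, within total variation distance $\xi$, by an algorithm that evaluates $R$ on at most $Q$ sequences. The simulator depends only on the wrapper and on $s$.*

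*Proof.* Let $h=\lfloor s/2\rfloor$. Choose a uniformly random injection $E:\Sigma\times\{0,1\}^h\to\{0,1\}^s$, which exists because $\xi<1$. The string $E(q,u)$ represents the state $q$ with tag $u$. The initial state receives a random tag. For every pair consisting of a string and a record, fix an independent random tag in advance.

To update a string in the image of $E$, decode it, update the underlying state, and encode the result with the tag fixed for that pair. The output on such a string is that of the underlying state. Strings outside the image are unchanged by updates and have output zero. Every fold obtained in this way computes $R$.

The simulator issues strings and associates a sequence with each. It begins by issuing a random string for the empty sequence. Given a new update call on the string issued for $S$ and a record $x$, it issues a uniformly random string that has not yet appeared, and associates it with $Sx$. It answers a $\mathsf{final}$ call on the string for $S$ by evaluating $R(S)$. Repeated calls receive the same answer, and unissued strings are treated as lying outside the image.

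Reveal $E$ and the tags only as they are needed. The two experiments can be coupled to agree until one of two events occurs: a tag repeats, or the wrapper supplies an unissued string in the image of $E$. Before then, each new update encodes a new pair, whose image is uniform among the strings that have not appeared.

At most $Q+1$ tags are drawn, so the first event has probability at most $(Q+1)^22^{-h-1}$. At most $Q+1\le2^{s-1}$ strings appear, so the second has probability at most $2Q|\Sigma|2^{h-s}$. The sum is at most $\xi$. □

We now adapt the construction of [14]. Let $\mathbb D=\{1,\dots,N\}\times\{0,1\}$, and set

$$\alpha=N^{1-\gamma},\qquad J=\lceil N^{\gamma/2}\rceil,\qquad A=3\alpha J.$$

Choose the following independently:

- a dataset $X$ containing one uniformly random record $(i,x_i)$ for each index $i$;
- a uniformly random set $T$ of $t$ indices;
- a uniformly random $v\in\{3\alpha,6\alpha,\dots,3J\alpha\}$.

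Let $Y$ be $X$ with the bits at $T$ flipped. Then $T$ is also independent of $(Y,v)$. For a set $S$, write $d_X(S)=|S\triangle X|$ and $d_Y(S)=|S\triangle Y|$. Define

$$R_1(S)=\max\{v-d_X(S),0\},\qquad R_2(S)=\begin{cases}R_1(S)&\text{if }d_X(S)\le d_Y(S),\\0&\text{otherwise.}\end{cases}$$

Both are computed by a fold that ignores any record not strictly greater than the last one it accepted. It stores that record and the two distances for the accepted set, so it has at most $(2N+1)^3$ states. On a sorted multiset, it accepts exactly the distinct records. Hence $R_1$ changes by at most one under deletion, and $R_1(X)=v$.

Put $\xi=2(Q+1)^2(2N+1)^32^{-s/2}$. If $\xi\ge1$, the theorem follows immediately for large $N$. Otherwise, encode both scripts using Lemma 5 and let $\mathcal A$ be the simulator. We identify each sequence it evaluates with its accepted set.

For large $N$, we have $A+2t\le7N^{1-\gamma/2}$. A fixed set of at most $A+2t$ indices contains at least half of $T$ with probability at most

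$$2^t\big(7N^{-\gamma/2}\big)^{t/2}\le N^{-\gamma t/5}=:p.$$

Let $I_v=[v-\alpha,v+\alpha]$. We compare the wrapper's behavior under $R_2$ on the two datasets.

*Behavior on $X$.* If $R_1(S)\ne R_2(S)$, then $|S\triangle X|<A$ and $d_Y(S)<d_X(S)$. The second condition means that $S\triangle X$ contains more than half of $X\triangle Y=T\times\{0,1\}$. Its indices therefore include at least half of $T$.

The queries of $\mathcal A$ on $X$ with oracle $R_1$ are independent of $T$. Replacing $R_1$ by $R_2$ thus changes the run with probability at most $Qp$. By accuracy and two uses of Lemma 5, the wrapper with the encoded $R_2$ returns a value in $I_v$ with probability at least $2/3-Qp-2\xi$.

*Behavior on $Y$.* If $R_2(S)\ne0$, then $|S\triangle Y|<A+2t$ and $d_X(S)\le d_Y(S)$. So the indices of $S\triangle Y$ include at least half of $T$.

Consequently, the run of $\mathcal A$ on $Y$ with oracle $R_2$ agrees with its run on the zero oracle except with probability $Qp$. The latter run is independent of $v$, and the $J$ intervals $I_v$ are disjoint. The wrapper with the encoded $R_2$ therefore returns a value in $I_v$ with probability at most $1/J+Qp+\xi$.

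The datasets $X$ and $Y$ differ in $t$ records, and $e^{\epsilon t}\le N^{\gamma/4}$. Apply group privacy for each outcome of the random choices, and average:

$$\frac23-Qp-2\xi\le N^{\gamma/4}\Big(\frac1J+t\delta+Qp+\xi\Big).$$

Since $t\le N^{1/4}\ln N$ and $\delta\le1/N$, we have $N^{\gamma/4}(1/J+t\delta)\le1/6$ for large $N$. It follows that

$$\max\{Qp,\ \xi\}\ge\frac{1}{12N^{\gamma/4}}.$$

If the first term is the maximum, then $Q\ge N^{\gamma t/5-2}$. If the second is, then $Q+1\ge N^{-2}2^{s/4}$ for large $N$. □

### Proof of Theorem 5

**(a)** Use the payoff $F(S)=R(S)$ when $j(S)\le M$, and $-\infty$ otherwise. Compute $v_b(D)=\mathrm{val}_b(D,F)$ for $b=0,\dots,M$ by Proposition 2.

These values are nonincreasing, and $v_0(D)$ is the largest output over subsets with $j(S)\le M$. An adversary who keeps everything shows that $v_M(D)$ is at least the smallest such output. Each value is the payoff of some play, so all of them lie in $\mathcal Y$.

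For $y\in\mathcal Y$, define

$$\mathrm{loss}_D(y)=\max\Big\{\#\{b:v_b(D)>y\},\ \#\{b:v_b(D)<y\}\Big\}.$$

For neighbors, Lemma 1 gives $v_{b+1}(D')\le v_b(D)$ and $v_{b+1}(D)\le v_b(D')$. Each count, and hence the loss, changes by at most one. Sampling $y$ with probability proportional to $\exp(-\epsilon\,\mathrm{loss}_D(y)/2)$ is therefore $(\epsilon,0)$-differentially private [17].

The point $v_{M/2}(D)$ has loss at most $M/2$, while every point outside $[v_M(D),v_0(D)]$ has loss $M+1$. The probability of returning such a point is at most $|\mathcal Y|e^{-\epsilon M/4}\le\beta$. Computing all losses takes $O(M|\mathcal Y|)$ operations.

**(b)** Use the payoff $F(S)=R(S)-c\,j(S)$ for every $S$, and define

$$\Psi(D)=\min_{b\ge0}\big(\mathrm{val}_b(D,F)+2cb\big).$$

Budgets above $N$ give the holder no further power, so only $b\le N$ matter. Proposition 2 computes $\Psi(D)$ in $O(N^2W)$ operations. By Lemma 1, $\Psi$ differs by at most $2c$ between neighbors. A sample from $\mathrm{Lap}^1(\Psi(D),2c/\epsilon)$ is therefore $(\epsilon,0)$-differentially private.

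If $R$ is $(c,N)$-calm at $D$, then $\mathrm{val}_0(D,F)=R(D)$. An adversary who keeps everything ensures $\mathrm{val}_b(D,F)\ge R(D)-2cb$ for every $b$. Hence $\Psi(D)=R(D)$. □
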